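# Of Roots and Recovery: The Minimax Rate of Reward Moment Matching in Recoverable Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The recoverability constant $H$ measures how much one wrong action can cost an expert. It is known to control the error of imitation learners that query the expert. We ask what it does for learners that match *reward moments* and make no queries. With $S$ states, horizon $T$, known dynamics and $N$ demonstrations from a deterministic expert, we show that the minimax moment matching error is

$$\min\Big\{T,\ T\sqrt{S/N},\ \sqrt{H}\,ST/N\Big\}$$

up to a factor $O(\log^{3/4}T)$. This improves on both the $ST^{3/2}/N$ rate for known dynamics and the $HST/N$ rate of DAgger. Expert queries along the learner's episodes cannot improve it further. We also determine how the rate depends on the rank of the dynamics. Our algorithm, `ASPIRIn`, reshapes the moments before matching them, using one semidefinite program and one linear program of polynomial size.

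## 1. Introduction

An imitation learner that does not know the reward can protect itself by matching the expert on a whole class of rewards. Swamy et al. (2021) sort such learners into three families. Off-$Q$ learners use demonstrations alone, reward learners also use the environment, and on-$Q$ learners also query the expert. They introduce *moment recoverability*, a joint property of the expert and the moment class, to explain when errors compound.

The recoverability constant $H$ appears in only one of their three upper bounds, the on-$Q$ bound. Their reward bound does not need it, because it assumes that the moments have already been matched. With finitely many demonstrations, the difficulty lies in that assumption. So we ask: **how accurately can recoverable reward moments be matched?**

One might guess that recoverability is useless without queries, since demonstrations never show a recovery. One might also guess that a model of the environment can at best stand in for queries, at a cost linear in $H$. Both guesses are wrong. The reason is that *a learner with a model pays only for the net effect of its mistakes, and it can arrange for them to cancel*. This lowers the cost from $H$ to $\sqrt H$.

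We make three contributions.

**1. We determine the minimax rate for recoverable reward moments.** For large $N$ it is $\tilde\Theta(\sqrt H\,ST/N)$. If the transition matrices have rank $k$, it is $\tilde\Theta((S+\sqrt{HkS})\,T/N)$.

**2. We compare the value of a model with the value of queries.** In this setting, known dynamics without queries beat queries without known dynamics by a factor $\tilde\Omega(\sqrt H)$. Adding queries to known dynamics gains at most a logarithm.

**3. We give an algorithm that attains the rate.** `ASPIRIn` does not need to know the reward class. One version does not need $H$ either, and returns a single policy whose gap on every reward scales with the square root of that reward's own recoverability constant.

## 2. Related Work

**Recoverability.** Ross et al. (2011) showed that bounded expert advantages keep DAgger's errors from compounding. Rajaraman et al. (2021b) proved that $N$ interactive episodes in an unknown MDP give the optimal rate $\tilde\Theta(HST/N)$. They also proved that demonstrations alone give $\Omega(ST^2/N)$, even under recoverability. Foster et al. (2024) and Viano et al. (2026) study the value of interaction for general policy and value classes. We study full tabular classes with known dynamics.

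**Imitation with Known Dynamics.** Mimic-MD (Rajaraman et al., 2020) attains $\min\{T\sqrt{S/N},\,ST^{3/2}/N\}$, and Rajaraman et al. (2021a) showed that the exponent $3/2$ is optimal. Replay estimation (Swamy et al., 2022) extends the method to function approximation. These are the closest results to ours, and none of their bounds improves with recoverability. From Mimic-MD we take the idea of splitting the data and fixing the actions seen in the first half. Our hard instance is a leaky, replicated version of the four-state MDP of Rajaraman et al. (2021a). Our penalty on undemonstrated states is in the spirit of SQIL (Reddy et al., 2020) and DRIL (Brantley et al., 2020).

**Mathematical Tools.** We use potential-based shaping (Ng et al., 1999) as a control variate, as in Henderson and Glynn (2002) and Jiang and Li (2016). Choosing a linear estimator by semidefinite programming follows Juditsky and Nemirovski (2018), and our choice of weights uses the optimality condition for A-optimal designs (Kiefer, 1974). The variance bound combines the classical energy inequality for potentials with a convex control function in the sense of Veselý and Zajíček (1989). The decomposition in time resembles nested dissection (George, 1973). We prove the versions of these tools that we need.

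## 3. Matching Recoverable Moments

### 3.1 Problem Definition

Consider an MDP with $S$ states, a finite set $\mathcal A$ of at least two actions, horizon $T\ge2$ and initial distribution $P_0$. Transitions, rewards and policies may depend on time. We therefore work with the set $X$ of $n=ST$ time-stamped states, and call those with time stamp $t$ *layer $t$*. The MDP has *rank* at most $k$ if each $S|\mathcal A|\times S$ transition matrix does. One can always take $k=S$.

The expert $\pi_E$ is deterministic and need not be optimal. For a reward $r:X\times\mathcal A\to[-1,1]$, let $J_r(\pi)$ be the expected return of $\pi$. Let $V_r$ and $A_r$ be the expert's value and advantage functions.

**Definition 1.** Put $H(r)=\max_{x,a}|A_r(x,a)|$. A reward class $\mathcal F_r$ is **$H$-recoverable** for $\pi_E$ if $H(r)\le H$ for all $r\in\mathcal F_r$.

This is the definition of Swamy et al. (2021), with a weak inequality.

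**Definition 2.** The **moment matching error** of a policy is
$$\mathrm{Gap}(\pi)=\sup_{r\in\mathcal F_r}|J_r(\pi_E)-J_r(\pi)|.$$

Up to normalization, this is the best-response payoff in their reward game. The learner knows the dynamics, $H$ and $\mathcal F_r$, and receives $N$ independent expert trajectories. The *minimax error* is the smallest worst-case value of $\mathbb E\,\mathrm{Gap}(\hat\pi)$ that a learner can guarantee over MDPs, experts and $H$-recoverable classes.

### 3.2 Shaped Moments

Suppose the expert's action is known on a set $O\subseteq X$, and let $u(x)=\mathbf 1\{x\notin O\}$. We call states in $O$, and pairs at such states, *known*, and the others *unknown*. The *allowed pairs* are
$$\mathcal Z=\{(x,\pi_E(x)):x\in O\}\ \cup\ \{(x,a):x\notin O,\ a\in\mathcal A\}.$$
We view functions of states as functions of pairs when convenient. For $V:X\to\mathbb R$ and $z=(x,a)\in\mathcal Z$, define
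$$PV(z)=\mathbb E[V(x')\mid x,a],\qquad BV(z)=PV(z)-V(x),$$
where $x'$ is the next state and $PV=0$ on layer $T$. For any policy $\pi$ that uses allowed pairs, telescoping gives
$$V(x)=-\mathbb E_\pi\Big[\sum_{t'\ge t}BV(z_{t'})\ \Big|\ x_t=x\Big].\tag{1}$$
In particular, $B$ is injective.

A *flow* is a vector $d\in\mathbb R^{\mathcal Z}_{\ge0}$ such that
$$\langle d,BV\rangle=-\langle P_0,V\rangle\quad\text{for all }V.\tag{2}$$
These are the usual Bellman flow constraints, so flows are exactly the occupancy measures of Markov policies on $\mathcal Z$. Let $d_E$ be the expert's flow. Let $m(d)=\langle d,u\rangle$ be the expected time spent in unknown states.

Put $h(z)=1+Hu(z)$, and define the class of potentials
$$\mathcal V=\{V:\ |BV(z)|\le h(z)\text{ for all }z\in\mathcal Z\}.$$
Given a linear map $\Lambda:\mathbb R^X\to\mathbb R^X$, the *shaped moment* of $V$ is
$$F_\Lambda V=u\cdot BV+B\Lambda V .$$
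By (2), the second term has the same mean under every flow. It therefore changes only the noise in a comparison of two policies.

### 3.3 The Shaped Moment Matching Game

Let $\bar d$ be the empirical occupancy measure of $N'$ demonstrations that are independent of $O$. The learner solves
$$\hat d\in\arg\min_{d\text{ a flow}}\ \ell(d)+m(d),\qquad \ell(d)=\max_{V\in\mathcal V}\ \langle d-\bar d,\ F_\Lambda V\rangle,\tag{3}$$
and returns a policy $\hat\pi$ with flow $\hat d$. Up to an additive constant, this is an empirical reward moment matching game with moments $F_\Lambda V+u$. Dualizing the inner maximum turns it into a linear program.

## 4. From Shaped Moments to Minimax Rates

| Data | Dynamics | No recoverability | $H$-recoverable |
|---|---|---|---|
| Demonstrations | Unknown | $ST^2/N$ | $ST^2/N$ |
| Episodes with queries | Unknown | $ST^2/N$ | $H\,ST/N$ |
| Demonstrations | Known | $ST^{3/2}/N$ | $\sqrt H\,ST/N$ **(new)** |
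| Episodes with queries | Known | $ST^{3/2}/N$ | $\sqrt H\,ST/N$ **(new)** |

*Table 1. Rates for large $N$ and unrestricted rank, omitting logarithms. The first two rows are due to Rajaraman et al. (2020, 2021b).*

**Theorem 1.** *Let $4\le k\le S$, $4\le H\le T$ and $N\ge1$, and put*
$$R=\min\Big\{T,\ \ \frac{ST}{N}+T\min\Big\{\frac{\sqrt{HkS}}{N},\ \sqrt{\frac kN}\Big\}\Big\}.$$
*Over MDPs with $S$ states and rank at most $k$, the minimax error is $\Omega(R)$ and $O(R\log^{3/4}T)$, with universal constants. The lower bound also holds for learners that control $N$ episodes and see the expert's action at every visited state before acting.*

Taking $k=S$ gives the rate in the abstract. The theorem follows from Lemmas 2, 3 and 4 below and the trivial bound $\mathrm{Gap}\le2T$.

### 4.1 An Example MDP

The MDP **Buckets** has positive integer parameters $b,\nu,L$. Its states are:

- a *hub*;
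- *taps* $(j,i)$, for $j\le b$ and $i\le\nu$;
- *buckets* $(j,+)$ and $(j,-)$, for $j\le b$.

Let $p=1/(2N)$ and $p_0=1-b\nu p(1+L)$, and assume $p_0\ge1/2$. The hub moves to each tap with probability $p/p_0$ and otherwise stays put. At tap $(j,i)$, action $a\in\{+,-\}$ leads to bucket $(j,a)$. Any further actions copy $+$. A bucket moves to the hub with probability $1/L$ and otherwise stays put.

The initial distribution puts mass $p_0$ on the hub, $p$ on each tap and $\nu pL/2$ on each bucket. The masses of the hub, of each tap and of each pair of buckets then stay constant under every policy.

A wrong action at a tap matters for about $L$ steps, so $H\approx L$. A pair of buckets holds the outcome of about $\nu L$ recent decisions. If the mistakes among them have random signs, their net effect is about $\sqrt{\nu L}$. This is the source of the square root.

General MDPs are harder in three ways. Recoverability does not imply mixing, so $V_r$ can still range over $[-T,T]$. Unknown states can occur in long runs, which correlates the mistakes. Finally, the expert's actions are arbitrary, so the learner has to produce the cancellation itself.

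### 4.2 Upper Bounds

We first reduce the gap to the error in estimating shaped moments.

**Lemma 1 (Reduction).** *For every $\Lambda$, every flow $d$ and every reward with $H(r)\le H$,*
$$|\langle d-d_E,r\rangle|\le \ell(d)+m(d)+\ell(d_E)+m(d_E).$$
*Hence the solution of (3) satisfies $\mathrm{Gap}(\hat\pi)\le2\ell(d_E)+2m(d_E)$.*

*Proof.* On $\mathcal Z$ we have $A_r=r+BV_r$, and $A_r$ vanishes on known pairs. So $|BV_r|\le1$ on known pairs and $|BV_r|\le H+1$ on unknown pairs, which means $V_r\in\mathcal V$. Also $A_r=uA_r=ur+uBV_r$. Applying (2) twice,
$$\langle d-d_E,r\rangle=\langle d-d_E,A_r\rangle=\langle d-d_E,ur\rangle+\langle d-d_E,F_\Lambda V_r\rangle.$$
The first term has absolute value at most $m(d)+m(d_E)$. Since $\mathcal V=-\mathcal V$, the second has absolute value at most $\ell(d)+\ell(d_E)$. The last claim holds because $d_E$ is feasible in (3). ∎

The main work is to choose $\Lambda$. Put
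$$K=\lceil\log_2T\rceil,\qquad \kappa=352\,(H+1)\,kT\,K^{3/2}.$$
Theorem 2 in Section 5 provides a $\Lambda$, depending only on the dynamics, $\mathcal Z$, $O$, $H$ and $N'$, for which
$$\mathbb E\big[\ell(d_E)^2\,\big|\,O\big]\le\frac{\kappa\, m(d_E)+1/N'}{N'}.\tag{4}$$

Let $O$ be the set of time-stamped states visited by the first $\lfloor N/2\rfloor$ demonstrations, and build $\bar d$ from the other $N'=\lceil N/2\rceil$. Since $y(1-y)^j\le1/(j+1)$ on $[0,1]$,
$$\mathbb E\,m(d_E)=\sum_{x\in X}d_E(x)\,(1-d_E(x))^{\lfloor N/2\rfloor}\le\frac{2ST}{N}.\tag{5}$$

**Lemma 2 (Recoverable Upper Bound).** *With these choices, the solution of (3) satisfies*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le\frac{8ST}{N}+76\,K^{3/4}\,\frac{T\sqrt{(H+1)kS}}{N}.$$

*Proof.* By (4), (5) and Jensen's inequality, $\mathbb E\,\ell(d_E)\le 2\sqrt{\kappa ST}/N+2/N$. Substitute this and (5) into Lemma 1. ∎

When $N<SH$, a standard argument that ignores recoverability does better.

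**Lemma 3 (Small-Sample Upper Bound).** *Replace $\ell$ in (3) by $\ell'(d)=\max_{\|\rho\|_\infty\le1}\langle d-\bar d,P\rho\rangle$, where $\rho:X\to\mathbb R$. Then $\mathbb E\,\mathrm{Gap}(\hat\pi)\le4ST/N+2T\sqrt{2k/N}$.*

*Proof.* On $\mathcal Z$ we have $r=ur+\rho$, where $\rho(x)=(1-u(x))\,r(x,\pi_E(x))$. Since $\rho+B\rho=P\rho$, the argument of Lemma 1 gives $\mathrm{Gap}(\hat\pi)\le2\ell'(d_E)+2m(d_E)$.

On one layer, the functions $P\rho$ lie in the unit ball of a subspace of $L^2(d_E)$ of dimension at most $k$. Let $(f_i)$ be an orthonormal basis of that subspace. The layer contributes at most $(\sum_i\langle\bar d-d_E,f_i\rangle^2)^{1/2}$ to $\ell'(d_E)$, and this has mean at most $\sqrt{k/N'}$. Sum over layers and use (5). ∎

### 4.3 Lower Bound

**Lemma 4 (Recoverable Lower Bound).** *Under the assumptions of Theorem 1, there is an MDP with $S$ states and rank at most $k$ in which the class $\mathcal F_r$ of all rewards is $H$-recoverable for every expert. For every learner, with or without queries, some expert has $\mathbb E\,\mathrm{Gap}(\hat\pi)=\Omega(R)$.*

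*Proof.* We may assume $N\ge S$. Indeed, the bound at $N=S$ is $\Omega(T)$, and it applies to learners that use fewer episodes. Take Buckets with
$$b=\lfloor k/4\rfloor,\qquad \nu=\lfloor S/(4b)\rfloor,\qquad L=\lfloor\min\{H/4,\ N/S\}\rfloor .$$
Then $b\ge k/8$, $S/8\le b\nu\le S/4$ and $L\ge\min\{H,N/S\}/8$. Also $b\nu(1+L)\le N/2$, so $p_0\ge1/2$.

There are $1+b\nu+2b\le S$ states, and we pad with unreachable states that lead to the hub. Every transition row is a combination of the uniform law on taps and point masses on the hub and buckets. So the rank is at most $2b+2\le k$. Two trajectories that differ in one action can be coupled to agree afterwards, except during one stay in a bucket. Hence $H(r)\le2+2L\le H$ for every reward and every expert.

Let the expert play an independent uniform sign $\sigma_t(j,i)$ at each time-stamped tap, and $+$ elsewhere. If we ignore the signs of the buckets, the state is a Markov chain that does not depend on the actions. So each time-stamped tap is missed by all $N$ episodes with probability $(1-p)^N\ge1/2$. Given everything the learner sees, the signs at missed taps are still independent and uniform.

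Because $\mathcal F_r$ contains all rewards, $\mathrm{Gap}(\hat\pi)$ is the $\ell_1$ distance between the two occupancy measures. We bound the contributions of taps and buckets separately.

*Taps.* At a missed tap the learner errs with probability at least $1/2$, which contributes at least $p$ in expectation. The taps therefore contribute at least $Tb\nu p/2=\Omega(ST/N)$.

*Buckets.* Let $\lambda=1-1/L$. At time $t$, the expert's mass in $(j,+)$ minus its mass in $(j,-)$ is
$$\beta_t(j)=p\sum_{s<t}\sum_{i\le\nu}\lambda^{t-1-s}\sigma_s(j,i).$$
Let $\hat\beta_t(j)$ be the same difference for the learner. Let $W$ be the sum of the squared weights $\lambda^{2(t-1-s)}$ over all $(s,i)$, and let $W'$ be the sum over missed taps. For $t>L$,
$$W=\nu\,\frac{1-\lambda^{2(t-1)}}{1-\lambda^2}\ge\frac{\nu L}{4},\qquad \mathbb E\sqrt{W'}\ge\frac{\mathbb E\,W'}{\sqrt W}\ge\frac{\sqrt W}{2}.$$
A symmetric random variable $Z$ satisfies $\mathbb E|Z+c|\ge\mathbb E|Z|$ for every constant $c$. Khintchine's inequality states that $\mathbb E|\sum_i w_i\sigma_i|\ge(\sum_i w_i^2/2)^{1/2}$. Applying both conditionally on what the learner sees gives
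$$\mathbb E|\beta_t(j)-\hat\beta_t(j)|\ge p\,\mathbb E\sqrt{W'/2}\ge p\sqrt{\nu L}/6 .$$
Sum over $j\le b$ and $t>L$, and use $L\le T/4$. The buckets contribute
$$\Omega\big(Tb\sqrt{\nu L}/N\big)=\Omega\Big(T\sqrt{kS\min\{H,N/S\}}\,/N\Big).$$
The two contributions add up to $\Omega(R)$ on average over the signs, and hence for some choice of signs. ∎

## 5. Finding Low-Variance Moments

The variance of a shaped moment depends on the expert's actions at unknown states. We need one $\Lambda$ that works whatever those actions are.

### 5.1 Preliminaries

Let $\chi\in\{0,1\}^{\mathcal Z}$ be the indicator vector of an expert trajectory, and let $M_E=\mathbb E[\chi\chi^\top]$. Write $z'>z$ if $z'$ lies in a later layer than $z$. Let $\mathcal M$ be the set of symmetric, entrywise nonnegative $\mathcal Z\times\mathcal Z$ matrices $M$ such that:

1. the diagonal $d$ of $M$ is a flow;
2. $M(z,z')=0$ for distinct pairs in the same layer;
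3. $\sum_{z'>z}M(z,z')\,BV(z')=-d(z)\,PV(z)$ for all $z$ and $V$.

By (1), $M_E\in\mathcal M$. In the third condition, take $V=-1$ on layers $1,\dots,t'$ and $V=0$ afterwards. This gives
$$\sum_{z'\text{ in layer }t'}M(z,z')=d(z)\quad\text{for every layer $t'$ after that of }z.\tag{6}$$
So $\mathcal M$ is a compact polytope with a description of polynomial size. We write $m(M)=m(d)$.

Let $b_z^\top$ be row $z$ of $B$. For a probability vector $w$ on $\mathcal Z$, put
$$G_w=\sum_{z}w_z\,\frac{b_zb_z^\top}{h(z)^2}.$$
Then $V^\top G_wV\le1$ for all $V\in\mathcal V$.

### 5.2 Theoretical Guarantees

**Theorem 2.** *For every $H\ge0$ and $\eta>0$, there are a linear map $\Lambda$, a probability vector $w$ and a symmetric matrix $Y$ such that*
$$\begin{pmatrix}Y&F_\Lambda\\F_\Lambda^\top&G_w\end{pmatrix}\succeq0,\qquad \max_{M\in\mathcal M}\big\{\langle M,Y\rangle-\kappa\,m(M)\big\}\le\eta.\tag{7}$$
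*With $\eta=1/N'$, every solution of (7) satisfies (4).*

The matrix in (7) is affine in $(\Lambda,w,Y)$, and the maximum is a linear program that can be replaced by its dual. So (7) is a semidefinite feasibility problem of polynomial size.

We prove the theorem in Supplement A. A potential supported on $L$ layers can be shaped to have variance $O(LH)$ per expected visit to an unknown state in those layers. At time scale $L$, there are only $O(k)$ directions to estimate in each window. Each of the $K$ dyadic scales then contributes $O(\sqrt{(H+1)kT\,m(d_E)/N'})$ to the error, whatever the value of $L$.

## 6. `ASPIRIn`: Adversarial Shaped-Potential Imitation with Recoverability Information

**Algorithm 1.**

**Input:** dynamics, $N$ demonstrations, recoverability constant $H$.

1. Form $O$ and $\mathcal Z$ from the first $\lfloor N/2\rfloor$ demonstrations.
2. Solve the semidefinite program (7) with $\eta=1/\lceil N/2\rceil$ to get $\Lambda$.
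3. Form $\bar d$ from the other demonstrations and solve the linear program (3).

**Output:** $\hat\pi(a\mid x)\propto\hat d(x,a)$, with any allowed action at states of zero mass.

Lemma 2 is the guarantee for this algorithm. The input $H$ can be removed at the cost of a factor $\sqrt{\log T}$.

**Corollary 1 (Adaptation).** *There is a learner, given only the dynamics and the demonstrations, for which*
$$\mathbb E\sup_{\|r\|_\infty\le1}\frac{|J_r(\pi_E)-J_r(\hat\pi)|}{\sqrt{1+H(r)}}=O\Big(\frac{ST\log^{5/4}T}{N}\Big).$$

*Proof.* For $0\le j\le\lceil\log_2(2T+1)\rceil$, run step 2 with $H=2^j-1$ and let $\ell_j$ be the resulting loss. Solve (3) with $\bar\ell=\max_j2^{-j/2}\ell_j$ in place of $\ell$.

Since $H(r)\le2T$, each reward has an index $j$ with $1+H(r)\le2^j\le2(1+H(r))$. Lemma 1 at this index and the optimality of $\hat d$ give
$$|J_r(\pi_E)-J_r(\hat\pi)|\le2\cdot2^{j/2}\big(\bar\ell(d_E)+m(d_E)\big).$$
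By (4) and (5) with $k=S$,
$$\mathbb E\,\bar\ell(d_E)^2\le\sum_j2^{-j}\,\mathbb E\,\ell_j(d_E)^2=O\big(K^{5/2}S^2T^2/N^2\big).$$
Jensen's inequality and (5) finish the proof. ∎

## 7. Discussion

### 7.1 Recoverability Across the Three Families

Table 1 gives each form of access its own dependence on $H$. With demonstrations alone, recoverability does not help. With queries, it replaces a factor $T$ by $H$. With a model, it replaces a factor $\sqrt T$ by $\sqrt H$. When the rank satisfies $k\le S/H$, even this last factor disappears, and the error is $\tilde O(ST/N)$.

### 7.2 The Cost of the Square Root

Our upper bounds use exact dynamics and a deterministic expert. The programs have polynomial size but are large, and we have not implemented them. A factor $\log^{3/4}T$ remains between the two bounds.

The upper bounds hold for all recoverable rewards at once, and so for any fixed one. The lower bound concerns the moment matching error, in which the discriminator responds to the learned policy. We do not claim it for the signed expected gap under one reward fixed in advance.

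### 7.3 Takeaways

Recoverability is useful even when the learner never sees a recovery. With a model, $\tilde\Theta(\min\{S/\epsilon^2,\ S\sqrt H/\epsilon\})$ demonstrations are necessary and sufficient for a moment matching error of $\epsilon T$, when $\epsilon$ is below a universal constant. For fixed $H$, this number depends on the horizon only through a logarithm. To reach it, the learner matches shaped versions of the rewards, which have the same gaps and less noise.

# Supplementary Material

## A. Proofs

We work with vector-valued potentials $V:X\to\mathbb R^n$. The operators $P$ and $B$ act coordinatewise, and $|\cdot|$ is the Euclidean norm. For $M\in\mathcal M$ and $f:\mathcal Z\to\mathbb R^n$, write
$$M[f]=\sum_{z,z'}M(z,z')\,\langle f(z),f(z')\rangle .$$

### A.1 Clipping Lemma

Fix $c>0$. For $|y|\le c$, put $\psi(y)=0$ and $\varphi(y)=0$. For $|y|>c$, put
$$\psi(y)=y-c\,\frac{y}{|y|},\qquad \varphi(y)=2|y|-3c+\frac{c^2}{|y|}.$$
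Then $y-\psi(y)$ is the projection of $y$ onto the ball of radius $c$, so $\psi$ is $1$-Lipschitz. Outside the ball, the radial derivative of $\varphi$ lies in $[1,2]$. So $\varphi$ is $2$-Lipschitz and $\varphi\ge|\psi|$.

**Lemma 5.** *Every finitely supported random vector $Z$ with mean $\bar y$ satisfies*
$$|\mathbb E\psi(Z)-\psi(\bar y)|\le2\big(\mathbb E\varphi(Z)-\varphi(\bar y)\big).$$

*Proof.* By Jensen's inequality, it suffices to show that $\omega=2\varphi-\langle v,\psi\rangle$ is convex for each unit vector $v$.

Let $|y|>c$, $e=y/|y|$ and $\theta=c/|y|$. Write a direction as $\xi=se+\zeta$ with $\zeta\perp e$. Differentiating twice gives
$$|y|\,D^2\psi[\xi,\xi]=\theta\,(2s\zeta+|\zeta|^2e),\qquad |y|\,D^2\varphi[\xi,\xi]=2\theta^2s^2+(2-\theta^2)|\zeta|^2 .$$
The first expression has norm at most $\theta^2s^2+2|\zeta|^2$, which is at most twice the second. So the Hessian of $\omega$ is positive semidefinite outside the ball.

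The function $\omega$ is also continuous, nonnegative and zero on the ball. On a line that meets the ball, it vanishes on a segment and is convex and nonnegative on the two adjacent rays. It is therefore convex on every line. ∎

### A.2 Local Variance Lemma

**Lemma 6.** *Let $M\in\mathcal M$ have diagonal $d$. Let $V:X\to\mathbb R^n$ be such that $BV$ vanishes outside a set of $L\ge1$ layers and $|BV|\le1$ on known pairs. Put $\alpha=\langle d,u|BV|\rangle$. Then some $W:X\to\mathbb R^n$ satisfies*
$$M[\,uBV+BW\,]\le88\,L\,\alpha .$$

*Proof.* Take $c=3L$ and $W=-\psi\circ V$. Put
$$g=BV,\qquad \rho=-(1-u)g,\qquad V'=V+W.$$
Then $|\rho|\le1$ and $|V'|\le3L$. The function to be bounded has two expressions:
$$f=ug-B(\psi\circ V)=\rho+BV'.$$

*Step 1: from second moments to first moments.* By the second condition defining $\mathcal M$,
$$M[f]=\sum_z\Big\langle f(z),\ d(z)f(z)+2\sum_{z'>z}M(z,z')f(z')\Big\rangle .$$
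Substitute $f=\rho+BV'$ in the second argument and use the third condition. For $z=(x,a)$, that argument becomes
$$d(z)\rho(z)+2\sum_{z'>z}M(z,z')\rho(z')-d(z)\big(PV'(z)+V'(x)\big).$$
Since $\rho$ is supported on $L$ layers, (6) bounds its norm by $(2L+6L)\,d(z)$. Hence
$$M[f]\le8L\,\langle d,|f|\rangle.\tag{8}$$

*Step 2: the cost of clipping.* For $z=(x,a)$, let $y=V(x)$ and $\bar y=PV(z)=y+g(z)$. Put
$$\delta(z)=|g(z)|\cdot\mathbf 1\{\max(|y|,|\bar y|)>3L\}.$$
Then $|\psi(\bar y)-\psi(y)|\le\delta(z)$ and $|\varphi(\bar y)-\varphi(y)|\le2\delta(z)$. Apply Lemma 5 to the value of $V$ at the next state, taken to be $0$ after layer $T$. This gives
$$|B(\psi\circ V)(z)|\le2\big(P(\varphi\circ V)(z)-\varphi(\bar y)\big)+\delta(z)\le2B(\varphi\circ V)(z)+5\delta(z).$$
By (2), $\langle d,B(\varphi\circ V)\rangle=-\langle P_0,\varphi\circ V\rangle\le0$. Therefore
$$\langle d,|f|\rangle\le\alpha+5\langle d,\delta\rangle.\tag{9}$$

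*Step 3: clipping is rare.* Unknown pairs contribute at most $\alpha$ to $\langle d,\delta\rangle$. On a known pair, $\delta(z)\le\mathbf 1\{|V(x)|>2L\}$, and $\delta$ vanishes outside the $L$ layers.

Let $\pi$ be a Markov policy with flow $d$. For $x$ in layer $t$, put
$$\tau(x)=\mathbb E_\pi\Big[\sum_{t'\ge t}u(z_{t'})\,|g(z_{t'})|\ \Big|\ x_t=x\Big].$$
By (1), $|V(x)|\le L+\tau(x)$. Also $\mathbb E_\pi\tau(x_t)\le\alpha$. Markov's inequality gives $\Pr_\pi(|V(x_t)|>2L)\le\alpha/L$. Summing over the $L$ layers shows that known pairs contribute at most $\alpha$.

So $\langle d,\delta\rangle\le2\alpha$. Then (9) gives $\langle d,|f|\rangle\le11\alpha$, and (8) finishes the proof. ∎

### A.3 Dyadic Decomposition Lemma

Fix a positive semidefinite $M\in\mathcal M$ with diagonal $d$. For scalar $V$, let $\Lambda_MV$ be the minimum-norm minimizer over $W$ of $M[uBV+BW]$. This is a least-squares problem, so $\Lambda_M$ is linear. Put $C=F_{\Lambda_M}^\top MF_{\Lambda_M}$.

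Identify $V:X\to\mathbb R^n$ with the $n\times n$ matrix whose rows are the vectors $V(x)$. Minimizing one coordinate at a time gives
$$\|C^{1/2}V\|_F^2=\min_{W:X\to\mathbb R^n}M[\,uBV+BW\,].\tag{10}$$

**Lemma 7.** *If $V:X\to\mathbb R^n$ satisfies $|BV(z)|\le h(z)$ for all $z$, then $\operatorname{tr}(C^{1/2}V)\le\sqrt{\kappa\,m(M)/2}$.*

*Proof.* For $1\le t<T$, associate with the cut between layers $t$ and $t+1$ the subspace
$$\mathcal S_t=\operatorname{span}\{PV(z),\ P(uV)(z):\ z\text{ in layer }t\}\subseteq\mathbb R^n .$$
By the rank assumption, $\dim\mathcal S_t\le2k$.

Bisect $\{1,\dots,T\}$ recursively, as evenly as possible, until only singletons remain. Each layer lies in one leaf and at most $K$ internal intervals of the resulting tree. For an interval $I$ of the tree, let $R_I$ be the orthogonal projection onto the orthogonal complement of $\sum_t\mathcal S_t$, where $t$ runs over the cuts that bisect the strict ancestors of $I$. At the root, $R_I$ is the identity.

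For an internal interval $I$, put $\Gamma_I=R_I-R_{I'}$, where $I'$ is either child. This is an orthogonal projection of rank at most $2k$. For a leaf, put $\Gamma_I=R_I$. For each layer $t$, the projections $\Gamma_I$ with $I\ni t$ are mutually orthogonal and sum to the identity.

Let $V_I(x)=\Gamma_IV(x)$ on the layers in $I$, and $V_I(x)=0$ elsewhere. Then $V=\sum_IV_I$. A cut adjacent to $I$ bisects a strict ancestor of $I$, so $\Gamma_I$ annihilates its subspace. In particular, $\Gamma_IPV$ vanishes on the last layer of $I$ and on the layer just before $I$. It follows that
$$BV_I=\Gamma_IBV\ \text{ on the layers in }I,\qquad BV_I=0\ \text{ elsewhere.}\tag{11}$$

*Leaves.* Let $I=\{t\}$. On layer $t$, both $uBV_I$ and $B(uV_I)$ equal $-uV_I$. On layer $t-1$, if it exists, $B(uV_I)=\Gamma_IP(uV)=0$. So $uBV_I=B(uV_I)$ everywhere, and (10) gives $C^{1/2}V_I=0$.

*Internal intervals.* Put $\alpha_I=\langle d,u|BV_I|\rangle$. By (11), Lemma 6 applies to $V_I$ with $L=|I|$. So (10) gives $\|C^{1/2}V_I\|_F^2\le88|I|\alpha_I$. The matrix $C^{1/2}V_I$ has rank at most $2k$, and therefore
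$$\operatorname{tr}(C^{1/2}V_I)\le\sqrt{2k}\,\|C^{1/2}V_I\|_F\le\sqrt{176\,k\,|I|\,\alpha_I}.$$

*Summation.* The remaining sums are over internal intervals. We have $\sum_I|I|\le KT$. For $z$ in layer $t$, orthogonality gives
$$\sum_{I\ni t}|\Gamma_IBV(z)|\le\sqrt K\,|BV(z)|\le\sqrt K\,(H+1).$$
Hence $\sum_I\alpha_I\le\sqrt K(H+1)\,m(M)$. By Cauchy–Schwarz,
$$\operatorname{tr}(C^{1/2}V)\le\sqrt{176k\cdot KT\cdot\sqrt K(H+1)\,m(M)}=\sqrt{\kappa\,m(M)/2}.\qquad∎$$

### A.4 Proof of Theorem 2

Let $\mathcal C$ be the set of triples $(\Lambda,w,Y)$ that satisfy the matrix inequality in (7). This set is convex. If $w$ has full support, then $G_w\succ0$ because $B$ is injective. In that case $(\Lambda,w,F_\Lambda G_w^{-1}F_\Lambda^\top)\in\mathcal C$ for every $\Lambda$, by the Schur complement.

*Step 1: a fixed matrix.* We show that every $M\in\mathcal M$ satisfies
$$\inf_{(\Lambda,w,Y)\in\mathcal C}\langle M,Y\rangle\le\kappa\,m(M).\tag{12}$$
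If $\xi^\top M\xi<0$ for some $\xi$, then adding multiples of $\xi\xi^\top$ to $Y$ shows that the infimum is $-\infty$. So assume $M\succeq0$. Take $\Lambda=\Lambda_M$ and $Y=F_\Lambda G_w^{-1}F_\Lambda^\top$. Then
$$\langle M,Y\rangle=\Phi(w):=\operatorname{tr}(CG_w^{-1}).$$

Choose $w$ to minimize $\Phi$ over the probability vectors whose entries are all at least $1/(2|\mathcal Z|)$, and let $\Phi_*$ be the minimum. We may assume $\Phi_*>0$. Put
$$\gamma_z=-\frac{\partial\Phi}{\partial w_z}=\frac{|C^{1/2}G_w^{-1}b_z|^2}{h(z)^2}\ge0 .$$
Then $\sum_zw_z\gamma_z=\Phi_*$. First-order optimality gives $\sum_zw'_z\gamma_z\le\Phi_*$ for every feasible $w'$. Taking $w'$ to be the average of the uniform vector and a point mass shows that $\gamma_z\le2\Phi_*$ for all $z$.

Hence the matrix $V=G_w^{-1}C^{1/2}/\sqrt{2\Phi_*}$ satisfies $|BV(z)|\le h(z)$ for all $z$. Lemma 7 gives
$$\sqrt{\Phi_*/2}=\operatorname{tr}(C^{1/2}V)\le\sqrt{\kappa\,m(M)/2},$$
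which proves (12).

*Step 2: all matrices at once.* The function $\langle M,Y\rangle-\kappa\,m(M)$ is continuous, and it is affine in $M$ and in the triple separately. Both $\mathcal M$ and $\mathcal C$ are convex, and $\mathcal M$ is compact. Under these conditions Sion's (1958) minimax theorem allows the order of optimization to be exchanged, so (12) gives
$$\inf_{\mathcal C}\max_{\mathcal M}\big\{\langle M,Y\rangle-\kappa\,m(M)\big\}=\sup_{\mathcal M}\inf_{\mathcal C}\big\{\langle M,Y\rangle-\kappa\,m(M)\big\}\le0 .$$
Thus (7) is feasible for every $\eta>0$.

*Step 3: the estimation error.* Take any solution of (7), and let $\xi=d_E-\bar d$. For $V\in\mathcal V$, the matrix inequality gives
$$\langle\xi,F_\Lambda V\rangle^2\le(\xi^\top Y\xi)(V^\top G_wV)\le\xi^\top Y\xi .$$
So $\ell(d_E)^2\le\xi^\top Y\xi$. Given $O$, the vector $\bar d$ is an average of $N'$ independent copies of $\chi$. Since $Y\succeq0$ and $M_E\in\mathcal M$,
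$$\mathbb E[\xi^\top Y\xi\mid O]=\frac{\langle M_E-d_Ed_E^\top,\ Y\rangle}{N'}\le\frac{\langle M_E,Y\rangle}{N'}\le\frac{\kappa\,m(d_E)+\eta}{N'} .$$
With $\eta=1/N'$, this is (4). ∎
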